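\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Roman{maintheorem}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{expl}[definition]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newenvironment{example}{\begin{expl}\rm}{\hfill$\blacklozenge$\end{expl}}

\begin{document}

\title{\textbf{Stability and Efficiency in Variable Network Games:\\ Three-Player Lines and Correlated Lotteries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jackson and Wolinsky proved that no anonymous, component balanced allocation rule always makes an efficient network pairwise stable. We determine the exact scope of this impossibility and show that correlated link formation removes it. We consider component additive variable network games in which all formable links can form simultaneously. This class includes deterministic network games and games with independent link failures. Rules may depend on the game and on the whole realized network.

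First, an efficient choice among the formable links can be made stable if and only if it has no component of one kind: a line of three interchangeable players whose worth satisfies an explicit inequality. Second, one rule guarantees a stable network with $6/7$ of the maximal expected wealth, and this constant is sharp for every number $n\geqslant3$ of players. Third, one anonymous, ex post component balanced rule gives every game in the class an ex ante stable lottery over efficient networks. Lotteries with independent links cannot achieve this.
\end{abstract}

\begin{description}
\item[Keywords:] Variable network game; pairwise stability; efficiency; component balance; anonymity; Myerson Value; correlation.
\item[JEL classification:] C71, C72, D85.
\end{description}

\section{Introduction}

\citet{Myerson1977} studied how connected players should divide the wealth that they generate. He also showed that, in a superadditive game, his rule gives nobody a reason to cut a link. \citet{JacksonWolinsky1996} let wealth depend on the architecture of the network and reached a very different conclusion. Suppose that every component divides its own worth (\emph{component balance}) and that the names of the players are irrelevant (\emph{anonymity}). Then, with three or more players, every allocation rule faces a game in which no efficient network is pairwise stable.

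Much of the later theory of network formation responds to this result. \citet{DuttaMutuswami1997} reconcile stability with efficiency by giving up full anonymity. \citet{Jackson2003} keeps both axioms but restricts the domain, to anonymous games that have an efficient network without loose ends, that is, without players who hold a single link. This restriction excludes stars and all other trees. \citet{CurrariniMorelli2000} and \citet{BlochJackson2007} instead let players bargain over payments as they form links. These contributions do not identify the games in which the two axioms cause the conflict, or how much wealth it costs.

A separate literature makes the network random. In \citet{Calvo1999} links form independently, while \citet{Gomez2008} admit any correlation. \citet{CGGBK2021} combine an arbitrary distribution over networks with a network game, call the pair a \emph{variable network game}, and axiomatize the Expected Myerson and Position Values. They interpret correlation as the effect of an institution and give an example in which it raises expected wealth, but they do not examine the incentives to keep or add links. \citet{BichMorhaim2020} establish the existence of pairwise stable weighted networks, which covers independently chosen links. Correlated network formation appears in the dynamic model of \citet{GongPageWooders2015}, and \citet{Gilles2019} proposes correlated equilibria of link formation under consent as a subject for research.

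\paragraph{Our question: Can an institution make efficiency stable?}

We let the players of a variable network game choose a \emph{plan}, which is the set of links that they attempt. Chance determines which of these links succeed. A rule divides the realized wealth without observing the plan, and it must be anonymous and balanced on every realized component. We assume that the network game is component additive and that all formable links can form together. If no link ever fails, this is the model of Jackson and Wolinsky. To our knowledge, our three theorems are new in that case as well.

Theorem I shows that the counterexample of Jackson and Wolinsky is in essence the only one. An efficient plan of formable links fails to be stable under every rule exactly when one of its components is a line of three interchangeable players with
\[
\text{worth of the line}\;<\;\tfrac12\,(\text{worth of one link})+\tfrac23\,(\text{worth of the triangle}).
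\]
In particular, components with four or more players never cause a conflict.

Theorem II measures the conflict. The largest fraction of the maximal wealth that a rule can guarantee in some stable plan is exactly $6/7$, for every number $n\geqslant 3$ of players. When all players are interchangeable, the loss is at most a fraction $1/(3n-2)$.

Theorem III removes the conflict. Under a single rule, every game in our class has a lottery over efficient plans that is stable against deviations chosen before the draw. The lottery only selects the centers of some three-player lines. It must correlate links, since independent randomization already fails with three players.

In all positive results a player may cut any set of her links at once. When links never fail, the rules in Theorems II and III give each player a nonnegative fraction of the worth of her component.

The proofs use two known ideas. The first is Myerson's link monotonicity, which we apply to the superadditive cover of the game; a related cover is used by \citet{Jackson2005}. The second is to withhold pay from the players who may have deviated, as in \citet{DuttaMutuswami1997} and in the partnership model of \citet{LegrosMatthews1993}. The value of correlation in partnerships is shown by \citet{RahmanObara2010}. The difficulty here is that anonymity may leave every member of a component equally suspect. We show that degrees and cut players always expose one endpoint of an added link, unless the resulting component is regular. The components that are one link short of regular can then be treated directly, and only the three-player line may be unable to meet all claims.

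\paragraph{Structure of the paper}

Section 2 fixes notation. Section 3 defines stability in variable network games and builds the payoff scheme used in all proofs. Section 4 contains Theorems I and II, and Section 5 contains Theorem III. Section 6 describes the limits of these results.

\section{Preliminaries: Variable network games}

The player set is $N=\{1,\ldots,n\}$ with $n\geqslant3$. We mostly follow the notation of \citet{CGGBK2021}. We write $\#S$ for the size of a set $S$, and $x^+=\max\{x,0\}$.

\subsection{Network preliminaries}

A \emph{link} $ij$ is a pair of distinct players, and $g_S$ is the set of all links within $S\subseteq N$. A \emph{network} is a subset of $g_N$, and $\mathbb G^N$ is the set of networks. We put $g|S=g\cap g_S$ and $g+ij=g\cup\{ij\}$, and we write $S+i$ and $S-i$ for adding and removing a player. The set of all links of $g_N$ that contain $i$ is $L_i$, and $d_i(g)=\#(g\cap L_i)$ is the \emph{degree} of $i$. A player of degree zero is \emph{isolated}. The others are \emph{linked} and form the set $N(g)$. A \emph{component} of $g$ is a maximal nonempty connected subnetwork, and $C(g)$ is the set of components. We let $\kappa(g)$ be the number of components plus the number of isolated players.

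A component is \emph{regular} if its members all have the same degree. A member is a \emph{cut player} if her removal disconnects two other members. Every component has a member who is not a cut player, namely any leaf of a spanning tree. Throughout, a \emph{line} is a network $\{ab,bc\}$ on \emph{three} players, with \emph{center} $b$ and \emph{ends} $a$ and $c$. Adding $ac$ gives a \emph{triangle}.

A permutation $\pi$ of $N$ maps $g$ to $\pi g=\{\pi(i)\pi(j)\mid ij\in g\}$. The networks $g$ and $\pi g$ are \emph{isomorphic}.

\subsection{Network games and the Myerson Value}

A \emph{network game} is a map $v\colon\mathbb G^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{component additive} if $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. Its \emph{Myerson Value} is
\begin{equation}\label{eq:myerson}
Y^m_i(v,g)=\sum_{S\subseteq N-i}\frac{\#S!\,(n-\#S-1)!}{n!}\,\bigl[v(g|(S+i))-v(g|S)\bigr].
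\end{equation}
Our proofs use one published fact: if $v$ is component additive, then $\sum_{i\in N(h)}Y^m_i(v,g)=v(h)$ for every $h\in C(g)$ \citep[Theorem 4]{JacksonWolinsky1996}.

\subsection{Network formation probability distributions}

A \emph{variable network game} $(v,\rho)$ consists of a network game $v$ and a probability distribution $\rho$ on $\mathbb G^N$. The \emph{extent} $g(\rho)$ is the union of the networks that have positive probability, and its links are called \emph{formable}. The \emph{restriction} $\rho_g$ is the distribution of $k\cap g$ when $k$ is drawn from $\rho$.

\begin{definition}
The game $(v,\rho)$ is \textbf{admissible} if $v$ is component additive and $\rho(g(\rho))>0$. An admissible game is \textbf{reliable} if $\rho(g_N)=1$.
\end{definition}

\noindent
The condition $\rho(g(\rho))>0$ holds whenever links form independently, and whenever the complete network has positive probability. Reliable games are the ordinary component additive network games.

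A permutation acts on games by $(\pi v)(\pi g)=v(g)$ and $(\pi\rho)(\pi g)=\rho(g)$. The \emph{symmetries} of $(v,\rho)$ form the group $\Gamma=\{\gamma\mid\gamma v=v\text{ and }\gamma\rho=\rho\}$. The game is \emph{fully symmetric} if $\Gamma$ contains every permutation.

\section{Stability in variable network games}

\subsection{Plans, settlement rules and lotteries}

A \emph{plan} is a network $g$ of attempted links. It leads to a realized network with distribution $\rho_g$. Its \emph{worth} is the expected wealth
\begin{equation}\label{eq:u}
u(g)=\sum_{k\in\mathbb G^N}\rho(k)\,v(k\cap g).
\end{equation}
In an admissible game, $u$ is component additive and invariant under $\Gamma$, and $u(g)=u(g\cap g(\rho))$. A plan is \emph{efficient} if its worth is $u^*=\max_g u(g)$. In a reliable game, $u=v$.

\begin{definition}
A \textbf{settlement rule} assigns a vector $Y(v,\rho,k)\in\mathbb R^N$ to every admissible game $(v,\rho)$ and every realized network $k$. It is \textbf{proper} if it has the following two properties.
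\begin{description}
\item[Component balance:] Isolated players receive zero, and $\sum_{i\in N(h)}Y_i(v,\rho,k)=v(h)$ for every $h\in C(k)$.
\item[Anonymity:] $Y_{\pi(i)}(\pi v,\pi\rho,\pi k)=Y_i(v,\rho,k)$ for every permutation $\pi$.
\end{description}
It is a \textbf{sharing rule} on a class of games if, in these games, every member of every component $h$ receives $s\,v(h)$ for some $s\in[0,1]$.
\end{definition}

\noindent
On reliable games, the proper rules are the anonymous and component balanced allocation rules of Jackson and Wolinsky. A rule cannot distinguish a link that failed from one that was never attempted. The expected payoffs from the plan $g$ are
\begin{equation}\label{eq:phi}
\varphi(g)=\sum_{k\subseteq g}\rho_g(k)\,Y(v,\rho,k).
\end{equation}
For $Y=Y^m$ this is the Expected Myerson Value of $(v,\rho_g)$.

We represent an institution by a \emph{lottery} $\sigma$, which is a probability distribution over plans. The plan is drawn independently of the link failures. Before the draw, a player can veto links of her own, and two players can agree to attempt their link whatever plan is drawn.

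\begin{definition}
A link $ij$ \textbf{blocks} the lottery $\sigma$ if the two numbers
\[
\sum_g\sigma(g)\,[\varphi_l(g+ij)-\varphi_l(g)],\qquad l\in\{i,j\},
\]
are nonnegative and not both zero. The lottery is \textbf{strongly pairwise stable} if no link blocks it and
\begin{equation}\label{eq:deletion}
\sum_g\sigma(g)\,[\varphi_i(g\setminus F)-\varphi_i(g)]\leqslant0\qquad\text{for all }i\in N\text{ and }F\subseteq L_i.
\end{equation}
It is \textbf{pairwise stable} if no link blocks it and (\ref{eq:deletion}) holds whenever $\#F=1$. A plan has one of these properties if the lottery concentrated on it does.
\end{definition}

\noindent
For plans these are the standard notions; see \citet{Gilles2019}. Strong pairwise stability is also known as pairwise Nash stability.

\paragraph{A motivating example: Rotating the center}

\begin{example}\label{ex:JW}
Let $n=3$ and let the game be reliable. A single link and the triangle are each worth $6$, and every line is worth $P\in(6,7)$. Up to scale, this is the example of \citet{JacksonWolinsky1996}. Every proper rule pays $3$ to each member of a single link and $2$ to each member of the triangle. A stable line must therefore pay at least $3$ to its center and at least $2$ to each end, which is impossible.

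Now divide every component's worth equally and draw the center of the line uniformly. Each player receives $P/3>2$. Adding a link either changes nothing or lowers her payoff to $2$. Vetoing one link yields $\frac13(3+0+P/3)<P/3$, and vetoing both yields zero. This lottery is efficient and strongly pairwise stable.
\end{example}

\begin{example}
The rule matters as well. Change the worths to $6$ for a link, $3+\varepsilon$ for a line and $2\varepsilon$ for the triangle, where $\varepsilon>0$ is small. Under the Myerson Value, the first link raises the payoff of each endpoint by $3$, and every later link raises it by $\varepsilon/3$. The only pairwise stable lottery thus selects the triangle with certainty. The Expected Myerson Value guarantees no positive fraction of $u^*$, even with lotteries.
\end{example}

\subsection{From expected payoffs to settlement rules}

For the rest of this section we fix an admissible game $(v,\rho)$. A \emph{scheme} is a map $z\colon\mathbb G^N\to\mathbb R^N$ that pays zero to isolated players and satisfies
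\[
\sum_{i\in N(h)}z_i(g)=u(h)\ \text{ for }h\in C(g),\qquad z_{\gamma(i)}(\gamma g)=z_i(g)\ \text{ for }\gamma\in\Gamma.
\]
We call the second property \emph{equivariance}. A scheme pays the players as if their plan were observed. Admissibility makes this observation unnecessary.

\begin{proposition}\label{prop:reduction}
\begin{enumerate}
\item[\rm(a)] For every proper rule, $\varphi$ is a scheme.
\item[\rm(b)] For every scheme $z$ there is a proper rule with $\varphi(g)=z(g\cap g(\rho))$ for all $g$. If the game is reliable, then $Y(v,\rho,\cdot)=z$. One rule can do this simultaneously for any collection of games, each with its own scheme, no two of which are relabelings of each other.
\item[\rm(c)] If a lottery over subnetworks of $g(\rho)$ is strongly pairwise stable for the payoffs $z$, then it is so under the rule in {\rm(b)}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h\in C(g)$ and $k\subseteq g$. No link of $k$ leaves $N(h)$, so a proper rule pays $N(h)$ a total of $v(k\cap h)$ at $k$. Moreover,
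\begin{equation}\label{eq:balance}
u(h)=\sum_{k\subseteq g}\rho_g(k)\,v(k\cap h).
\end{equation}
Together with $\rho_{\gamma g}(\gamma k)=\rho_g(k)$ for $\gamma\in\Gamma$, this gives (a).

For (b), note that $\rho_g(g)\geqslant\rho(g(\rho))>0$ whenever $g\subseteq g(\rho)$. For these networks define, by recursion on $\#g$,
\begin{equation}\label{eq:recursion}
y(g)=\frac{1}{\rho_g(g)}\Bigl[\,z(g)-\sum_{k\subsetneq g}\rho_g(k)\,y(k)\Bigr].
\end{equation}
By induction, $y$ is equivariant and pays zero to isolated players. Suppose that $y$ is component balanced for $v$ at every $k\subsetneq g$, and let $h\in C(g)$. Summing (\ref{eq:recursion}) over $N(h)$ and using (\ref{eq:balance}) gives $\sum_{i\in N(h)}y_i(g)=v(h)$. Hence $y$ is component balanced. At networks not contained in $g(\rho)$, let $y$ divide $v(h)$ equally within each component $h$.

Now put $Y_{\pi(i)}(\pi v,\pi\rho,\pi k)=y_i(k)$ for every permutation $\pi$. This is well defined because $y$ is equivariant. It specifies $Y$ only on the relabelings of $(v,\rho)$, so different games in the collection do not interfere. In all remaining games we divide equally within components. By (\ref{eq:recursion}), $\varphi=z$ on the subnetworks of $g(\rho)$, and (b) follows from $\rho_g=\rho_{g\cap g(\rho)}$.

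For (c), deleting links or adding a formable link keeps every plan inside $g(\rho)$, where $\varphi=z$. Adding any other link changes no payoff.
\end{proof}

\subsection{A scheme that protects a target}

For $S\subseteq N$ let $w(S)=\max\{u(g)\mid g\subseteq g_S\}$. This function is nonnegative and vanishes on singletons. It is superadditive because $u$ is component additive. Put
\[
\tilde u(g)=\sum_{h\in C(g)}w(N(h))\qquad\text{and}\qquad\mu(g)=Y^m(\tilde u,g).
\]
The next lemma is essentially the stability argument of \citet{Myerson1977}.

\begin{lemma}\label{lem:mu}
The map $\mu$ is equivariant and nonnegative, and $\sum_{i\in N(h)}\mu_i(g)=w(N(h))$ for $h\in C(g)$. If $i\in N(h)$ and $F\subseteq L_i$, then
\[
\mu_i(g\setminus F)\leqslant\mu_i(g)\qquad\text{and}\qquad\mu_i(g)\geqslant\tfrac1n\,[\,w(N(h))-w(N(h)-i)\,].
\]
\end{lemma}

\begin{proof}
The game $\tilde u$ is component additive and invariant under $\Gamma$, which gives the sum and equivariance. By superadditivity, adding links never lowers $\tilde u$. Every bracket in (\ref{eq:myerson}) is therefore nonnegative. Removing $F$ leaves $\tilde u(g|S)$ unchanged for $S\subseteq N-i$ and does not raise $\tilde u(g|(S+i))$. This gives the first inequality. The second follows from the term $S=N-i$ and superadditivity.
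\end{proof}

\begin{definition}
A component $h$ is \textbf{optimal} if $u(h)=w(N(h))$. It is \textbf{lean} if it is optimal and $u(h)>w(N(h)-i)$ for every $i\in N(h)$.

A plan is a \textbf{target} if each component is optimal or is a triangle of positive worth, and $u(ij)\leqslant0$ for any two isolated players $i$ and $j$. A target is \textbf{lean} if each component is lean or is a triangle of positive worth.
\end{definition}

\begin{lemma}\label{lem:target}
Every efficient plan is a target. Some efficient plan is contained in $g(\rho)$ and has only lean components.
\end{lemma}

\begin{proof}
The first claim follows from component additivity. For the second, take an efficient plan with the fewest linked players and intersect it with $g(\rho)$. If a component $h$ were not lean, we could replace it by a best network on some $N(h)-i$. This would give an efficient plan with fewer linked players.
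\end{proof}

Call a component $h$ \emph{almost regular} if $h+ab$ is regular for some $a,b\in N(h)$ with $ab\notin h$. Then $a$ and $b$ have degree $d-1$ and all other members have degree $d$, for some $d\geqslant2$. If $d=2$, then $h$ is a path with ends $a$ and $b$. Call a component \emph{special} if it is almost regular or a triangle. Lines are special.

\paragraph{The construction}

The scheme is built from four ingredients.
\begin{itemize}
\item A nonempty family $\mathcal T$ of mutually isomorphic targets that is closed under $\Gamma$. We fix one member $g^\circ$.
\item \emph{Line payoffs}: for each line that is a component of a plan in $\mathcal T$, a nonnegative division of its worth. These divisions must be equivariant.
\item A \emph{marking}: in each triangle that is a component of a network, at most one player is marked. The marking must be equivariant, so a player $i$ is marked in $g$ exactly when $\gamma(i)$ is marked in $\gamma g$, for all $\gamma\in\Gamma$.
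\item A \emph{fine} $\eta\in\{0,1\}$. We allow $\eta=0$ only if all targets in $\mathcal T$ are lean and all line payoffs are strictly positive.
\end{itemize}
Isolated players receive zero. For a network $g$ and a component $h\in C(g)$ with $m$ members, we define $z(g)$ on $N(h)$ as follows.

\begin{description}
\item[(Z1) $g\in\mathcal T$.] If $h$ is not special, then $z_i(g)=\mu_i(g)$. If $h$ is a triangle, or is almost regular with $d\geqslant3$, we divide $u(h)$ equally. If $h$ is a line, we use the line payoffs.

If $h$ is a path with $m\geqslant4$, let $a,b$ be its ends and $a',b'$ their neighbors. We first pay $u(h)/m$ to each end, $\frac12u(aa')^+$ to $a'$ and $\frac12u(bb')^+$ to $b'$. We then divide the remainder equally among all $m$ members.

\item[(Z2) $\#g<\#g^\circ$.] Suppose that $g$ is isomorphic to $g^\circ\setminus F$ for a nonempty subset $F$ of one special component of $g^\circ$. Then the members of $h$ of maximal degree share $u(h)$ equally, and the others receive zero.

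Otherwise $z_i(g)=\mu_i(g)\,u(h)/w(N(h))$, with equal division if $w(N(h))=0$.

\item[(Z3) $\#g=\#g^\circ+1$.] We select a nonempty set $R\subseteq N(h)$. Members outside $R$ receive $-\eta$, and $R$ shares the balance equally.

If $\kappa(g)<\kappa(g^\circ)$, then $R$ consists of the members who are not cut players.

Otherwise, let $D$ be the largest integer for which $g$ has more players of degree at least $D$ than $g^\circ$ has. It exists because $g$ has the larger degree sum. Let $R$ consist of the members whose degree differs from $D$. If there are none, $R$ is the marked player when $h$ is a marked triangle, and $R=N(h)$ otherwise.

\item[(Z4) All other $g$.] We divide $u(h)$ equally.
\end{description}

Each instruction distributes exactly $u(h)$. For those involving $\mu$, this follows from Lemma \ref{lem:mu} and the optimality of the non-special components of a target. Each instruction is also equivariant. Hence $z$ is a scheme.

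\begin{lemma}\label{lem:positive}
If $g\in\mathcal T$ and $i$ is linked in $g$, then $z_i(g)\geqslant0$ and $z_i(g)>-\eta$. If $\eta=0$, then at every network each linked player receives a fraction in $[0,1]$ of the worth of her component.
\end{lemma}

\begin{proof}
In a path with $m\geqslant4$, the links $aa'$ and $bb'$ are disjoint, so optimality gives $u(aa')^++u(bb')^+\leqslant u(h)$. The initial payments total at most $(\frac2m+\frac12)u(h)\leqslant u(h)$. All payoffs in (Z1) are therefore nonnegative, which settles the case $\eta=1$.

Let $\eta=0$. Every component of $g$ now has positive worth, and $\mu_i(g)>0$ in lean components by Lemma \ref{lem:mu}. Positivity remains to be checked only for a path with $m\geqslant4$ and zero remainder. There $m=4$ and $u(aa')^++u(bb')^+=u(h)$. By leanness each of these two terms is less than $u(h)$, so both are positive. Thus all four initial payments are positive. The last claim is now immediate from (Z1)--(Z4).
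\end{proof}

In words, a linked player whose deviation from a target earns her $-\eta$ loses strictly. We say that she is \emph{penalized}.

\begin{proposition}\label{prop:deviations}
Let $g\in\mathcal T$.
\begin{enumerate}
\item[\rm(a)] For $F\subseteq L_i$ we have $z_i(g\setminus F)\leqslant z_i(g)$, with one possible exception. If $i$ is the center of a line and cuts exactly one of her two links, she receives half the worth of the other.
\item[\rm(b)] Suppose that a link $ij\notin g$ is added.
\begin{enumerate}
\item[\rm(i)] If no component contains both $i$ and $j$, each of them who is linked in $g$ is penalized. If both are isolated, neither gains.
\item[\rm(ii)] If both belong to a component $h$ and $h+ij$ is not regular, the one of higher degree is penalized. If their degrees are equal, both are.
\item[\rm(iii)] If both belong to a component $h$ that is not a line, and $h+ij$ is regular, neither gains.
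\item[\rm(iv)] If they are the ends of a line and the resulting triangle is marked, each of them who is not marked is penalized. If it is unmarked, each receives a third of its worth.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) we may assume that $\varnothing\neq F\subseteq g$. We may also assume that $i$ remains linked, since otherwise she receives $0\leqslant z_i(g)$. Let $h$ and $k$ be her components in $g$ and in $g\setminus F$.

Every component of $h\setminus F$ has fewer links than $h$. The isomorphism type of $h$ is therefore the only type that occurs less often among the components of $g\setminus F$ than among those of $g^\circ$. So the type of $g\setminus F$ determines the type of $h$, and (Z2) pays the players of maximal degree exactly when $h$ is special.

If $h$ is not special, then $u(k)\leqslant w(N(k))$ and Lemma \ref{lem:mu} give
\[
z_i(g\setminus F)\leqslant\mu_i(g\setminus F)\leqslant\mu_i(g)=z_i(g).
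\]
If $h$ is a triangle, then $i$ becomes an end of a line and receives zero.

Let $h$ be almost regular, with $a$, $b$ and $d$ as above. Player $i$ receives zero unless her degree is maximal in $k$, so assume that it is. She has cut a link, and hence all degrees in $k$ are at most $d-1$. Her remaining neighbors have lost no link. Each of them is therefore $a$ or $b$ and has degree $d-1$. It follows that $d_i(k)=d-1\leqslant2$. Also $i\notin\{a,b\}$, because $ab\notin h$.

If $d=2$, then $k$ is the single link between $i$ and an end of the path, and $i$ receives half its worth. For a line this is the stated exception. For a longer path it is covered by her initial payment in (Z1).

If $d=3$, then $i$ has kept $ia$ and $ib$ and has cut one link $ix$. Any member of $k$ other than $i,a,b,x$ would have degree $3$, so there is none. Since $ab\notin h$, the second neighbor of both $a$ and $b$ is $x$. This accounts for all links of these four players in $h$. Hence $N(h)=\{i,a,b,x\}$ and $k$ is a cycle of length four. Player $i$ receives $u(k)/4\leqslant u(h)/4=z_i(g)$. This proves (a).

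In case (i) of (b), the new link lowers $\kappa$. An endpoint who was already linked becomes a cut player and is penalized. Two isolated players each receive $u(ij)/2\leqslant0$.

In the other cases $\kappa$ is unchanged. The number of players of degree at least $t$ rises exactly when $t$ is the new degree of $i$ or of $j$. Hence
\[
D=\max\{d_i(g+ij),\,d_j(g+ij)\}.
\]
If $h+ij$ is not regular, it has a member whose degree differs from $D$, and (ii) follows. If it is regular, all its members have degree $D$, which gives (iv). In case (iii), $h$ is almost regular with $m\geqslant4$ members, and $i$ and $j$ are its two members of degree $d-1$. After adding the link, each receives $u(h+ij)/m\leqslant u(h)/m$. By (Z1), each received at least $u(h)/m$ before.
\end{proof}

\section{Characterizing the conflict between stability and efficiency}

\paragraph{Critical triads}

Proposition \ref{prop:deviations} leaves only lines exposed. For a line $h=\{ab,bc\}$ we write
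\[
P=u(h),\qquad Q=\max\{u(ab),u(bc)\},\qquad T=u(h+ac).
\]

\begin{definition}
A line is \textbf{overclaimed} if $P<\frac12Q+\frac23T$. A line $h\in C(g)$ is a \textbf{critical triad} of the plan $g$ if it is overclaimed and every permutation of its three members extends to a symmetry $\gamma\in\Gamma$ with $\gamma(g\setminus h)=g\setminus h$.
\end{definition}

\begin{maintheorem}\label{thm:characterization}
Let $(v,\rho)$ be admissible and let $g^*\subseteq g(\rho)$ be an efficient plan. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Some proper rule makes $g^*$ pairwise stable.
\item[\rm(b)] Some proper rule makes $g^*$ strongly pairwise stable.
\item[\rm(c)] The plan $g^*$ has no critical triad.
\end{enumerate}
\end{maintheorem}

\noindent
The proof is in Section 4.1. By Proposition \ref{prop:reduction}, one rule stabilizes an efficient plan in all admissible games that have an efficient plan in $g(\rho)$ satisfying (c). A network without loose ends has no line as a component. For component additive games, the theorem thus contains the result of \citet{Jackson2003} and removes its symmetry assumption.

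\paragraph{The cost of the conflict}

When critical triads cannot be avoided, a stable plan must give up some wealth. The next theorem determines how much.

\begin{maintheorem}\label{thm:cost}
There is a proper rule, which is a sharing rule on reliable games, under which every admissible game has a strongly pairwise stable plan $g$ with
\[
u(g)\geqslant\tfrac67\,u^*,\qquad\text{and}\qquad u(g)\geqslant\Bigl(1-\frac1{3n-2}\Bigr)u^*\ \text{ if the game is fully symmetric.}
\]
No proper rule improves the first constant for any $n\geqslant3$, or the second for any odd $n\geqslant3$. This holds even for reliable games and ordinary pairwise stability.
\end{maintheorem}

\noindent
The proof is in Section 4.2.

\subsection{Proof of Theorem \ref{thm:characterization}}

Clearly (b) implies (a). We show that (a) implies (c), and then that (c) implies (b).

\subsubsection*{No plan with a critical triad is pairwise stable}

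Let $h=\{ab,bc\}$ be a critical triad of any plan $g$, efficient or not, and fix a proper rule. By Proposition \ref{prop:reduction}(a), $\varphi$ is a scheme.

The symmetry that exchanges $a$ and $b$ preserves $g\setminus\{bc\}$. At this plan $b$ therefore receives $u(ab)/2$. In the same way she receives $u(bc)/2$ at $g\setminus\{ab\}$. Stability thus requires $\varphi_b(g)\geqslant Q/2$.

Symmetry also gives $\varphi_a(g)=\varphi_c(g)$, and it gives each of the three players $T/3$ at $g+ac$. The link $ac$ blocks unless $\varphi_a(g)=\varphi_c(g)\geqslant T/3$. Adding these inequalities yields $P\geqslant\frac12Q+\frac23T$, which is a contradiction.

\subsubsection*{An efficient plan without critical triads can be made strongly pairwise stable}

We first record two divisions of the worth of an optimal line. For such a line $P\geqslant\max\{Q,T,0\}$.
\begin{description}
\item[Division A] pays $P/2$ to the center and $P/4$ to each end.
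\item[Division B] applies if the line is not overclaimed. It pays $\frac12Q^++\frac r3$ to the center and $\frac13T^++\frac r3$ to each end, where $r=P-\frac12Q^+-\frac23T^+$.
\end{description}
In Division B we have $r\geqslant0$ by assumption if $Q$ and $T$ are both positive, and $r\geqslant P/3$ otherwise. Both divisions are therefore nonnegative, and strictly positive if $P>0$. Both pay the center at least $Q/2$, and Division B pays each end at least $T/3$. Note also that an optimal line that is overclaimed has $P,Q,T>0$.

Apply the construction with $\mathcal T=\{\gamma g^*\mid\gamma\in\Gamma\}$ and $\eta=1$. For a triangle $t\in C(g)$, let $G(g,t)$ be the group of permutations of $N(t)$ induced by the symmetries that preserve both $g$ and $t$. If this group has order two, mark the player whom it fixes. Leave all other triangles unmarked. This marking is equivariant.

Let $\Gamma^*=\{\gamma\in\Gamma\mid\gamma g^*=g^*\}$, and fix an ordering of the orbits of $\Gamma^*$ on $N$. For a line $h=\{ab,bc\}\in C(g^*)$ there are three cases.

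\emph{The line is not overclaimed.} Use Division B. If the ends add their link, either one of them is penalized or neither gains.

\emph{The line is overclaimed and its ends lie in the same orbit.} Use Division A. A symmetry in $\Gamma^*$ that maps $a$ to $c$ preserves $h$, so it exchanges $a$ and $c$ and fixes $b$. Hence $G(g^*+ac,h+ac)$ contains a transposition. It does not contain all six permutations, because $h$ is not critical. So it has order two and $b$ is marked. Both ends are penalized if they add their link.

\emph{The line is overclaimed and its ends lie in different orbits.} Pay $P/2$ to the center, $P/2$ to the end in the earlier orbit, and zero to the other end. If the triangle is marked, an end is penalized for closing it. If it is unmarked, the earlier end loses strictly, since $T/3\leqslant P/3<P/2$.

These line payoffs are invariant under $\Gamma^*$, so they extend equivariantly to $\mathcal T$. In each case the center receives at least $Q/2$ and the link $ac$ does not block. By Proposition \ref{prop:deviations}, $g^*$ is strongly pairwise stable for $z$. Proposition \ref{prop:reduction} supplies the rule and completes the proof.

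\subsection{Proof of Theorem \ref{thm:cost}}

We introduce a marking that will also serve in Section 5. Given three players, assign to each the worth of the line on these three players of which she is the center. If the three numbers coincide, we call the triple and its lines \emph{even}, and we leave its triangle unmarked. Otherwise the largest or the smallest number is attained only once. We mark the player with the largest number if she is unique, and the player with the smallest number if not. This \emph{worth marking} is equivariant and does not depend on the rest of the network.

\begin{lemma}\label{lem:even}
If a lean, even line is contained in $g(\rho)$, then so is its triangle.
\end{lemma}

\begin{proof}
Let the line be $\{ab,bc\}$. If $ac\notin g(\rho)$, then $u(\{ab,ac\})=u(ab)\leqslant w(\{a,b\})<P$. This contradicts evenness.
\end{proof}

\subsubsection*{The guarantees can be attained}

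By Proposition \ref{prop:reduction}(b) we may treat one game at a time. Take an efficient plan $g^*\subseteq g(\rho)$ whose components are lean. Replace each even, overclaimed line by its triangle if $T\geqslant Q$, and by its more valuable link otherwise. Then, as long as two isolated players have a link of positive worth, add such a link. The resulting plan $g$ is a lean target. It lies in $g(\rho)$ by Lemma \ref{lem:even}, and because links of positive worth are formable.

Apply the construction with $\mathcal T=\{\gamma g\mid\gamma\in\Gamma\}$, the worth marking and $\eta=0$. Use Division A for the lines that are not even; their triangles are marked. Use Division B for the even lines, none of which is overclaimed. By Proposition \ref{prop:deviations}, $g$ is strongly pairwise stable for $z$. Proposition \ref{prop:reduction} gives a proper rule, and by Lemma \ref{lem:positive} it is a sharing rule on reliable games.

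Each replaced line has been exchanged for a component of worth $M=\max\{Q,T\}$, and
\[
P<\tfrac12Q+\tfrac23T\leqslant\tfrac76M.
\]
All other components of $g^*$ have positive worth and are retained. Hence $u(g)\geqslant\frac67u^*$.

Now let the game be fully symmetric. An overclaimed line of $g^*$ satisfies $P<\frac12Q+\frac23P$, that is, $3Q>2P$. Two such lines could be profitably replaced by three disjoint links, so $g^*$ has at most one. If it has none, nothing is lost. Otherwise the loss is at most
\[
\lambda=P-M<\tfrac12Q-\tfrac13M\leqslant\tfrac16Q.
\]
For odd $n$, a line together with a perfect matching of the other players shows that
\[
u^*\geqslant P+\tfrac{n-3}2\,Q\geqslant\lambda+\tfrac{n-1}2\,Q\geqslant(3n-2)\lambda.
\]
For even $n$, a perfect matching shows that $u^*\geqslant nQ/2\geqslant3n\lambda$. This proves the second guarantee.

\subsubsection*{The guarantees cannot be improved}

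Fix $P\in(6,7)$ and consider the following reliable game. Links and the triangle within $\{1,2,3\}$ are worth $6$, lines on these players are worth $P$, and all other connected networks are worth zero. Any plan worth more than $6$ has a line on $\{1,2,3\}$ as a component, and this line is a critical triad. By Section 4.1, a pairwise stable plan yields at most the fraction $6/P$ of $u^*$. This tends to $6/7$ as $P\to7$.

For odd $n$, assign these same worths to all links, triangles and lines on $N$, and zero to all other connected networks. This game is fully symmetric, and every component that is a line is a critical triad. A pairwise stable plan is therefore worth at most $6\cdot\frac{n-1}2=3n-3$. Since $u^*\geqslant3(n-3)+P$, which tends to $3n-2$, the proof is complete.

\section{Resolving the conflict through correlation}

We now show that the device of Example \ref{ex:JW} works in every admissible game. Call a lottery \emph{independent} if it includes the different links in the plan independently of one another.

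\begin{maintheorem}\label{thm:lottery}
\begin{enumerate}
\item[\rm(a)] There is a proper rule, which is a sharing rule on reliable games, under which every admissible game has a strongly pairwise stable lottery that selects only efficient plans. These plans differ only in the centers of components that are lines.
\item[\rm(b)] In the game of Example \ref{ex:JW}, under any proper rule, a pairwise stable independent lottery selects an efficient plan with probability at most $4/9$.
\end{enumerate}
\end{maintheorem}

\noindent
In (a), anonymity and component balance hold at every realized network, and every plan that can be drawn is efficient. Only the incentive constraints are averaged over the lottery.

\subsection{Proof of Theorem \ref{thm:lottery}}

Again we treat one game at a time. Take an efficient plan $g^*\subseteq g(\rho)$ whose components are lean. For each even line of $g^*$, draw its center uniformly from its three members, independently across lines. Keep all other components fixed. Call this lottery $\sigma$, and call the even lines \emph{rotating}. Every plan in the support of $\sigma$ is efficient, has lean components and is isomorphic to $g^*$. By Lemma \ref{lem:even}, it lies in $g(\rho)$.

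Let $\mathcal T$ consist of these plans and their images under $\Gamma$. Use the worth marking and $\eta=0$. Divide the worth of an even line equally, and use Division A for all other lines. By Proposition \ref{prop:reduction} and Lemma \ref{lem:positive}, assertion (a) follows once $\sigma$ is shown to be strongly pairwise stable for the resulting scheme.

\subsubsection*{No player gains by vetoing links}

If $i$ is not in a rotating line, Proposition \ref{prop:deviations}(a) shows that she gains at no plan in the support. The exception there is harmless, since Division A pays a center $P/2\geqslant Q/2$.

Suppose that $i$ is in a rotating line with $j$ and $l$. She receives $P/3$ at every plan, and only vetoes of $ij$ and $il$ have any effect. If she vetoes both, she receives zero. Suppose that she vetoes only $ij$. When she is the center, she receives $u(il)/2\leqslant P/2$. When $j$ is the center, she is isolated. When $l$ is the center, the plan is unchanged. Her expected payoff is at most
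\[
\tfrac13\bigl(\tfrac12P+0+\tfrac13P\bigr)=\tfrac5{18}P<\tfrac13P.
\]

\subsubsection*{No link blocks the lottery}

A link that blocks no plan could still block a lottery, if different endpoints objected at different plans. We therefore show that, for every link $ij$, either one fixed endpoint is penalized at all plans in the support, or neither endpoint gains at any of them.

These plans have the same isolated players, and their components have the same sets of members. If no component contains both $i$ and $j$, the claim follows from Proposition \ref{prop:deviations}(b)(i).

Suppose that both belong to a fixed component $h$. Which of the cases (ii)--(iv) applies, and who is penalized, depend only on $h$ and $ij$. In case (iv) the line is not even, so its triangle is marked and some endpoint is penalized.

Finally, suppose that both belong to a rotating line. At each plan, either $ij$ is already present or it closes an unmarked triangle. In the latter case each endpoint receives $T/3\leqslant P/3$. This proves (a).

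\subsubsection*{Independent links do not suffice}

In Example \ref{ex:JW}, a proper rule pays some amount $c$ to the center of a line and some amount $e$ to each end, where $c+2e=P$. Consider a pairwise stable independent lottery with link probabilities $p_{ij}$. For $\{i,j,l\}=N$, the expected gain to $i$ from the presence of $ij$ is
\[
\Delta_{i,j}=3(1-p_{il})(1-p_{jl})+(c-3)\,p_{il}(1-p_{jl})+e\,(1-p_{il})\,p_{jl}+(2-e)\,p_{il}\,p_{jl}.
\]
Vetoing $ij$ changes her payoff by $-p_{ij}\Delta_{i,j}$, and adding it changes her payoff by $(1-p_{ij})\Delta_{i,j}$.

If all three probabilities are $0$ or $1$, the lottery is a single stable plan, which is inefficient by Example \ref{ex:JW}. So suppose that $0<p_{ij}<1$ for some link. Stability then forces $\Delta_{i,j}=\Delta_{j,i}=0$. If $c-3=e$, then $e=(P-3)/3\in(1,\frac43)$. All four coefficients in $\Delta_{i,j}$ are then positive, which is impossible. Hence $c-3\neq e$, and the identity
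\[
\Delta_{i,j}-\Delta_{j,i}=(c-3-e)(p_{il}-p_{jl})
\]
shows that $p_{il}$ and $p_{jl}$ have a common value $q$.

If $q=0$, no line is ever selected. If $q=1$, then $\Delta_{i,j}=0$ gives $e=2$, and so $c=P-4<3$. Then $\Delta_{l,i}=(c-3)(1-p_{ij})<0$, and $l$ gains by vetoing $il$, contrary to stability. If $0<q<1$, the same argument applied to the link $il$ gives $p_{ij}=q$. A line is then selected with probability $3q^2(1-q)\leqslant4/9$. This completes the proof.

\section{Concluding remarks}

In admissible variable network games, the conflict between pairwise stability and efficiency under proper rules comes only from critical triads. It costs at most one seventh of the attainable wealth, and drawing the centers of lines at random removes it ex ante. Our rules are designed for this purpose. They use the whole game, and they may leave inefficient plans stable as well. When links can fail, (\ref{eq:recursion}) may call for large transfers within realized components, so risk neutrality matters. Four examples mark further limits.

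\emph{Admissibility cannot be dropped from Theorem \ref{thm:characterization}.} Let $n=4$, let $\rho$ be uniform on the four triangles, and let $v=1$ on every nonempty connected network. The plan $g_N\setminus\{34\}$ is efficient and has no line as a component. Suppose that an anonymous, component balanced rule pays $e$ to each end of a realized line. The link $34$ blocks unless $e\geqslant\frac13$. But then player $1$ gains $\frac14(3e-\frac56)>0$ by cutting the link $13$.

\emph{In Theorem \ref{thm:characterization}, the division within a component must be allowed to depend on the rest of the network.} Take the reliable game with $n=7$ in which a line is worth $20$, a triangle $18$, a four-player path $22$, a four-player cycle $21$, and every other connected network zero. An efficient plan consists of a line and a four-player path, and it has no critical triad. Suppose that payoffs depend only on a player's own component. Stability requires that the ends of a line receive at least $6$. Each inner player of the path can become such an end, and each end of the path needs at least $21/4$. These claims exceed $22$.

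\emph{For $n=3$, no rule with the property in Theorem \ref{thm:lottery}(a) is continuous in $v$.} In Example \ref{ex:JW}, raise the worth of one line by $\varepsilon>0$. It becomes the only efficient plan, so it must be stable. As $\varepsilon\to0$, continuity would give at least $3$ to its center and at least $2$ to one of its ends. Anonymity would then give at least $2$ to both ends, which is impossible.

\emph{Joint deviations cannot be admitted in Theorem \ref{thm:lottery}(a).} Take the reliable three-player game in which a link is worth $6$, a line $0$ and the triangle $7$. Only the triangle is efficient, and it pays $7/3$ to each player. Any two players obtain $3$ each by jointly cutting their links to the third.

We leave two questions open: whether Theorem \ref{thm:lottery}(a) holds when the extent cannot form, and whether it holds for a rule that divides each component's worth without regard to the rest of the network.

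\begin{thebibliography}{99}

\bibitem[Bich and Morhaim(2020)]{BichMorhaim2020}
\textsc{Bich, P., and L. Morhaim} (2020): ``On the Existence of Pairwise Stable Weighted Networks,'' \emph{Mathematics of Operations Research}, 45, 1393--1404.

\bibitem[Bloch and Jackson(2007)]{BlochJackson2007}
\textsc{Bloch, F., and M.~O. Jackson} (2007): ``The Formation of Networks with Transfers among Players,'' \emph{Journal of Economic Theory}, 133, 83--110.

\bibitem[Calvo et~al.(1999)]{Calvo1999}
\textsc{Calvo, E., J. Lasaga, and A. van den Nouweland} (1999): ``Values of Games with Probabilistic Graphs,'' \emph{Mathematical Social Sciences}, 37, 79--95.

\bibitem[Chakrabarti et~al.(2021)]{CGGBK2021}
\textsc{Chakrabarti, S., L. Gogoi, R.~P. Gilles, S. Borkotokey, and R. Kumar} (2021): ``Expected Values for Variable Network Games,'' arXiv preprint, revised October 2022.

\bibitem[Currarini and Morelli(2000)]{CurrariniMorelli2000}
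\textsc{Currarini, S., and M. Morelli} (2000): ``Network Formation with Sequential Demands,'' \emph{Review of Economic Design}, 5, 229--249.

\bibitem[Dutta and Mutuswami(1997)]{DuttaMutuswami1997}
\textsc{Dutta, B., and S. Mutuswami} (1997): ``Stable Networks,'' \emph{Journal of Economic Theory}, 76, 322--344.

\bibitem[Gilles(2019)]{Gilles2019}
\textsc{Gilles, R.~P.} (2019): ``Building Social Networks under Consent: A Survey,'' arXiv:1910.11693.

\bibitem[G\'omez et~al.(2008)]{Gomez2008}
\textsc{G\'omez, D., E. Gonz\'alez-Arang\"uena, C. Manuel, and G. Owen} (2008): ``A Value for Generalized Probabilistic Communication Situations,'' \emph{European Journal of Operational Research}, 190, 539--556.

\bibitem[Gong et~al.(2015)]{GongPageWooders2015}
\textsc{Gong, R., F. Page, and M. Wooders} (2015): ``Endogenous Correlated Network Dynamics,'' Systemic Risk Centre Discussion Paper 39, London School of Economics.

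\bibitem[Jackson(2003)]{Jackson2003}
\textsc{Jackson, M.~O.} (2003): ``The Stability and Efficiency of Economic and Social Networks,'' in \emph{Advances in Economic Design}, ed. by M.~R. Sertel and S. Koray, Springer.

\bibitem[Jackson(2005)]{Jackson2005}
\textsc{Jackson, M.~O.} (2005): ``Allocation Rules for Network Games,'' \emph{Games and Economic Behavior}, 51, 128--154.

\bibitem[Jackson and Wolinsky(1996)]{JacksonWolinsky1996}
\textsc{Jackson, M.~O., and A. Wolinsky} (1996): ``A Strategic Model of Social and Economic Networks,'' \emph{Journal of Economic Theory}, 71, 44--74.

\bibitem[Legros and Matthews(1993)]{LegrosMatthews1993}
\textsc{Legros, P., and S.~A. Matthews} (1993): ``Efficient and Nearly-Efficient Partnerships,'' \emph{Review of Economic Studies}, 60, 599--611.

\bibitem[Myerson(1977)]{Myerson1977}
\textsc{Myerson, R.~B.} (1977): ``Graphs and Cooperation in Games,'' \emph{Mathematics of Operations Research}, 2, 225--229.

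\bibitem[Rahman and Obara(2010)]{RahmanObara2010}
\textsc{Rahman, D., and I. Obara} (2010): ``Mediated Partnerships,'' \emph{Econometrica}, 78, 285--308.

\end{thebibliography}

\end{document}
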